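\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\SU{\mathrm{S}}\def\SR{\mathrm{Y}}\def\F{\mathrm{F}}
\def\A{\mathrm{A}}\def\B{\mathrm{B}}
\def\GR{\mathbb{G}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}

\begin{document}

\title{One Block or Exponentially Many:\\ A Sharp Threshold for Running Averages of Zero-Filled Gaussian Data on the Grassmannian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vectors from an unknown subspace $\SU\subset\R^n$ arrive in blocks of size $b$, with each entry observed with probability $p$. Eftekhari, Balzano, and Wakin estimate $\SU$ by a running average, on the Grassmannian, of the leading singular subspaces of the zero-filled blocks.

We determine how small the blocks can be. Assume that $\SU$ has fixed dimension and coherence $\mu$, that the coefficients are standard Gaussian, and that $p\to0$ with $pn\gg\mu\log^3n$. Let $b=2(\beta+o(1))p^{-1}\log(1/p)$. If $\beta>1$, a single block identifies $\SU$. If $\beta<1$, the running average needs $\exp(c/\sqrt p)$ blocks to reach any fixed correlation with $\SU$. More generally, averaging in a prescribed order with room for $R\le\log(1/p)$ subspaces needs $\exp(cRp^{-1/(2R)})$ blocks.

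These bounds are attained, up to the constant in the exponent, when $\SU$ is spanned by a sign vector and $p\ge n^{-1/3}$. In that example the Fr\'echet expectation has no bias, the sample Fr\'echet mean needs only $O(1/p)$ blocks, and we find the exact limiting trajectory of the running average.
\end{abstract}

\section{Problem Statement}

Let $\SU$ belong to the Grassmannian $\GR(n,r)$ of $r$-dimensional subspaces of $\R^n$, and let $S\in\R^{n\times r}$ be an orthobasis for it. We receive independent blocks $Y_1,Y_2,\ldots\in\R^{n\times b}$, where $b\ge r$. To form $Y_k$, draw a standard Gaussian matrix $Q_k\in\R^{r\times b}$, keep each entry of $SQ_k$ independently with probability $p$, and replace the others by zero. Let $\SR_k$ be the span of the $r$ leading left singular vectors of $Y_k$. Blocks of rank less than $r$ are discarded.

Eftekhari, Balzano, and Wakin \cite{EBW} asked whether averaging the subspaces $\SR_k$ identifies $\SU$. They bounded the bias of the Fr\'echet expectation of $\SR_k$ and proposed to compute this expectation by a running average. For Gaussian coefficients and fixed $r$, their bound requires
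\begin{equation}\label{eq:old}
pb\gtrsim\max(\mu(\SU),\log b)\cdot\log n,
\end{equation}
where $\mu(\SU)=\frac nr\max_i\|S[i,:]\|_2^2$ is the coherence. Their proof shows that each $\SR_k$ is then already close to $\SU$. One would hope that averaging permits smaller blocks, none of which is accurate alone.

Two lines of work bear on this hope. The first concerns the running average, also called the inductive mean. It has mean squared error $O(1/K)$ after $K$ samples in nonpositive curvature \cite{Sturm}, and it is used on the Grassmannian for data in a small ball \cite{CHV}. Guarantees in positive curvature restrict the support of the data \cite{Yokota,BS,BBS}, and the rates in \cite{BS} use step sizes tuned to that support. It is classical that steps of size $1/k$ can be very slow on a flat objective \cite{NJLS}. These results do not say at which block sizes erasures cause such a slowdown.

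The second line concerns the SVD of one zero-filled matrix. Unusually heavy rows or columns can capture the leading singular vectors \cite{KMO,FP,BCN}, as high-degree vertices do in sparse random graphs \cite{ADK}. Remedies include trimming \cite{KMO} and deleting the diagonal of the Gram matrix \cite{FP,Cai}. The closest work is that of Florescu and Perkins \cite{FP}, who locate the failure of the SVD for the bipartite stochastic block model up to logarithmic factors. Our question needs finer information, because the speed of averaging depends on the exact size of the small correlation that survives when the SVD fails.

Methods that avoid zero-filling exist \cite{SNIPE,BCL}, and our lower bounds do not apply to them. We study the estimator of \cite{EBW} and ask: \emph{How far can the block size be reduced, and how many blocks does averaging need beyond that point?} Theorems \ref{thm:block} and \ref{thm:lower} give the threshold and the lower bound, and Theorem \ref{thm:example} gives an example attaining the bound.

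\section{Averaging on the Grassmannian}

If $\theta_1,\ldots,\theta_r$ are the principal angles between $\A$ and $\B$, set $d_\GR(\A,\B)^2=\frac1r\sum_i\theta_i^2$. A \emph{Fr\'echet expectation} of $\SR_k$ minimizes $\E[d_\GR(\cdot,\SR_k)^2]$, and a \emph{sample Fr\'echet mean} minimizes $\sum_{k\le K}d_\GR(\cdot,\SR_k)^2$. We measure accuracy by the \emph{overlap}
\[
\omega(\A):=\|P_\SU P_\A\|_F/\sqrt r\in[0,1],
\]
where $P_\A$ is the orthogonal projection onto $\A$. This is the root mean square of the cosines of the principal angles with $\SU$, so that
\[
\tfrac\pi2(1-\omega(\A))\le d_\GR(\A,\SU)\le\tfrac\pi2\sqrt{1-\omega(\A)^2}.
\]

Let $\A\#_t\B$ be the point at fraction $t$ along a shortest geodesic from $\A$ to $\B$. If there are several such geodesics, any one may be used. The \emph{running average} of \cite[Remark 5]{EBW} is
\begin{equation}\label{eq:run}
\F_1=\SR_1,\qquad \F_k=\F_{k-1}\#_{1/k}\SR_k.
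\end{equation}
We also allow other ways of grouping the blocks. An \emph{averaging scheme} is a binary tree with leaves $\SR_1,\ldots,\SR_K$, chosen independently of the data. If the children of a node carry $\A$ and $\B$ and have $K_1$ and $K_2$ leaves, the node carries $\A\#_{K_2/(K_1+K_2)}\B$. The root carries the output. In a Euclidean space every such scheme would return the arithmetic mean.

The \emph{order} of a scheme is its Strahler number. A leaf has order zero. A node with children of orders $i,j$ has order $\max(i,j)$ if $i\ne j$, and $i+1$ otherwise. Evaluating a scheme of order $R$ requires holding $R+1$ subspaces at once \cite{Ershov}, that is, $R$ besides the incoming one. The running average has order one.

A toy example shows what can go wrong. Take $r=b=1$, $n=10^6$, $p=10^{-4}$, and let $\SU$ be spanned by the all-ones vector. Then $\omega(\SR_k)^2$ is the fraction of observed entries, so $\omega(\SR_k)\approx0.01$. We will see in \eqref{eq:merge} that step $k$ of \eqref{eq:run} adds at most $\frac{\pi}{2k}\omega(\SR_k)$ to the overlap. After $10^{12}$ blocks, the expected overlap is therefore still below $0.45$. Yet the Fr\'echet expectation is exactly $\SU$.

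Our results hold in the following regime. The rank $r$ is fixed, $n\to\infty$, and
\begin{equation}\label{eq:regime}
p\to0,\qquad \frac{pn}{\mu(\SU)\log^3n}\to\infty,\qquad \frac{pb}{2\log(1/p)}\to\beta\in[0,\infty).
\end{equation}
The first theorem says that, below the threshold, a block has the same order of overlap as the single vector in the toy example.

\begin{thm}\textbf{\emph{(Threshold for one block)}}\label{thm:block}
Assume \eqref{eq:regime}. If $\beta>1$, then $\omega(\SR_k)\to1$ in probability. If $\beta<1$, then
\begin{equation}\label{eq:overlap}
\E\left[\left(\frac{\omega(\SR_k)}{\sqrt p}-\frac1{1-\beta}\right)^2\right]\to0.
\end{equation}
\end{thm}

\begin{thm}\textbf{\emph{(Lower bound for averaging)}}\label{thm:lower}
Assume \eqref{eq:regime} with $\beta<1$, and fix $\omega_0>0$. There is $c=c(\beta,\omega_0)>0$ such that the following holds for large $n$ and every integer $1\le R\le\log(1/p)$. If an averaging scheme of order at most $R$ has expected overlap at least $\omega_0$, then
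\begin{equation}\label{eq:lower}
K\ge\exp\left(cR\,p^{-1/(2R)}\right).
\end{equation}
In particular, the running average needs $K\ge\exp(c/\sqrt p)$. If the tree and the weights $t\in[0,1]$ are unrestricted, and may depend on the data, then $K\ge c/p$ is still necessary.
\end{thm}

\begin{thm}\textbf{\emph{(An unbiased example attaining the bound)}}\label{thm:example}
Let $r=1$ and let $\SU$ be spanned by a vector in $\{\pm1\}^n$. For all $n,p,b$, the Fr\'echet expectation of $\SR_k$ is unique and equals $\SU$.

Assume further \eqref{eq:regime} with $\beta<1$ and $p\ge n^{-1/3}$. If $\sqrt p\log K\to\rho\in[0,\infty)$, then
\begin{equation}\label{eq:tanh}
\omega(\F_K)\to\tanh\left(\frac{\pi\rho}{2(1-\beta)}\right)\quad\text{in probability}.
\end{equation}
Moreover, for every $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for large $n$, each of the following has expected overlap at least $1-\eta$:
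\begin{enumerate}
\item[(a)] any sample Fr\'echet mean of $\lceil C/p\rceil$ blocks;
\item[(b)] the recursion \eqref{eq:run} on $\lceil C/p\rceil$ blocks, with $1/k$ replaced by a suitable constant step of order $\sqrt p$;
\item[(c)] for each integer $1\le R\le\log(1/p)$, some averaging scheme of order $R$ with $K\le\exp(CRp^{-1/(2R)})$.
\end{enumerate}
\end{thm}

\begin{rem}\textbf{(Block size)}
In the regime \eqref{eq:regime}, condition \eqref{eq:old} can be relaxed to $pb\ge(2+\varepsilon)\log(1/p)$ for the purpose of identifying $\SU$. This threshold involves neither $n$, the rank, nor the coherence. When $pb\le(2-\varepsilon)\log(1/p)$, no number of blocks polynomial in $1/p$ helps the running average. With such a budget, it has the same threshold as keeping only the first block.
\end{rem}

\begin{rem}\textbf{(Origin of the threshold)}
After rescaling, the signal contributes squared singular values near $pb$, while the heaviest columns have squared norm near $2\log b$. Below the threshold, the rank-$r$ truncation essentially selects $r$ heavy columns. All the other columns together improve the overlap only by the factor $1/(1-\beta)$.
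\end{rem}

\begin{rem}\textbf{(Bias)}
The bias in Theorem \ref{thm:example} is zero, so no improvement of the bias bound in \cite{EBW} can extend their estimator below the threshold at polynomial cost. This does not contradict the convergence statement in \cite[Remark 5]{EBW}, which assumes that all $\SR_k$ lie in a small ball.
\end{rem}

\begin{rem}\textbf{(Implementation)}
The exponential cost comes from using the weights of an average with little memory. In the example, storing a second subspace lowers $\log K$ from order $p^{-1/2}$ to order $p^{-1/4}$. Tuning the step to $p$ lowers $K$ itself to the optimal order $1/p$.
\end{rem}

\begin{rem}\textbf{(Scope)}
Our condition on $pn$ carries more logarithms than the one in \cite{EBW}. We do not treat $\beta=1$, growing rank, or non-Gaussian coefficients. The lower bounds hold for every fixed rank and every subspace satisfying \eqref{eq:regime}, while the matching upper bounds are proved only for the example.
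\end{rem}

\section{Proof of Theorem \ref{thm:block}}

From here on, $n$ is large, and $\lesssim$ and $O(\cdot)$ hide constants depending only on $r$ and $\beta$. Let $s_i^*$ be the rows of $S$ and set
\[
L:=\log(1/p),\qquad \epsilon:=\max_i\|s_i\|^2/p.
\]
By \eqref{eq:regime}, we have $L\le\log n$, $pb\lesssim L$, and $\epsilon\log^3n\to0$.

Consider one block $Y$, with coefficients $Q=[q_1,\ldots,q_b]$ and Bernoulli mask $(\xi_{ij})$. We do not condition on $\operatorname{rank}(Y)\ge r$. The arguments below show that this event has probability tending to one, so conditioning on it preserves both conclusions. Put
\[
X=[x_1,\ldots,x_b]:=Y/\sqrt p,\qquad w_j:=\|q_j\|^2,\qquad W:=\operatorname{diag}(w_j).
\]
Let $(\sqrt{\lambda_i},u_i,v_i)$, $i\le r$, be the leading singular triples of $X$. The overlap $\omega$ of the block satisfies
\begin{equation}\label{eq:omega}
r\omega^2=\sum_{i\le r}\|S^*u_i\|^2=\sum_{i\le r}\|S^*Xv_i\|^2/\lambda_i.
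\end{equation}
Given $Q$, the vector $x_j$ has mean $\sqrt pSq_j$ and independent entries of variance at most $\epsilon pw_j$. Hence, for any fixed matrix $H$ with $n$ rows,
\begin{equation}\label{eq:moment}
\E\big[\|H^*(x_j-\sqrt pSq_j)\|^2\mid Q\big]\le\epsilon pw_j\|H\|_F^2,\qquad
\E\big[\|H^*x_j\|^2\mid Q\big]\le2pw_j\|H\|_F^2.
\end{equation}
We use the Davis--Kahan theorem \cite{DK} in the following form. Let $\Pi,\Pi'$ project onto invariant subspaces of symmetric matrices $G,G'$, with eigenvalues at least $z$ and at most $z'<z$, respectively. Then
\begin{equation}\label{eq:DK}
\|\Pi\Pi'\|\le\|G-G'\|/(z-z').
\end{equation}

Call column $j$ \emph{heavy} if $w_j>\sqrt L$, and \emph{light} otherwise. Let $\bar Q$ be $Q$ with its heavy columns set to zero, and let $\bar G:=p\bar Q^*\bar Q+W$. Section \ref{sec:gram} proves the next lemma.

\begin{lem}\label{lem:gram}
Under \eqref{eq:regime}, there is a deterministic positive sequence $\delta\to0$ such that, with probability $1-O(p^2)$, we have $\max_jw_j\le16L$ and
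\[
\|X^*X-\bar G\|\le\delta,\qquad \|S^*X-\sqrt p\bar Q\|\le\delta/\sqrt L,\qquad \|p\bar Q\bar Q^*-pbI\|\le\delta.
\]
\end{lem}

The matrix $\bar G$ is block diagonal with respect to the light and heavy indices. Its heavy block is diagonal with entries $w_j$. On the event of the lemma, its light block has norm at most $pb+2\sqrt L$. By passing to subsequences, it suffices to treat three cases.

\medskip\noindent\textbf{Case 1: $\beta>1$.}
Since $\log b\sim L$, chi-square tail bounds give $\max_jw_j\le(1+\beta)L$ with probability tending to one. By Lemma \ref{lem:gram}, $X^*X$ is within $2\sqrt L$ of the sum of $p\bar Q^*\bar Q$ and the heavy part of $W$. These two matrices have orthogonal ranges. The first has $r$ nonzero eigenvalues, all equal to $(2\beta+o(1))L$, and the second has norm at most $(1+\beta)L$.

Weyl's inequality gives $\lambda_i=(1+o(1))pb$, and \eqref{eq:DK} puts each $v_i$ within $O(L^{-1/2})$ of the range of $\bar Q^*$. Thus $\|S^*Xv_i\|^2=(1+o(1))pb$, and $\omega\to1$ by \eqref{eq:omega}.

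\medskip\noindent\textbf{Case 2: $\beta<1$ and $b\ge p^{-1/40}$.}
The error $\delta$ may be far larger than $\sqrt p$, so perturbation bounds alone do not suffice. We remove the few columns that compete for the leading singular vectors and use the independence of their masks, in the spirit of leave-one-out arguments \cite{Cai}.

Let $\tau$ be the $r$th largest $w_j$. Here $\log b\asymp L$ and $pb/(2\log b)\to\beta$. Chi-square tail bounds show that $\tau/(2\log b)$ and $\max_jw_j/(2\log b)$ tend to one in probability. The number of $w_j$ exceeding $(1+\beta)\log b$ is binomial with mean $b^{(1-\beta)/2+o(1)}$, so $\tau\ge(1+\beta)\log b$ with probability $1-O(p^2)$. Let $\mathcal E$ be the intersection of this event with that of Lemma \ref{lem:gram}. On $\mathcal E$, we have $\tau\asymp\tau-pb\asymp L$.

Set $J:=\{j:w_j\ge\tau-\sqrt\delta\}$, and let $\Psi$ be the tail function of $w_1$. The density of $w_1$ at $x\ge1$ is $O(\Psi(x+1))$. Given $\tau$, the $b-r$ smaller values are independent copies of $w_1$ conditioned to lie below $\tau$. Also, $\Psi(\tau)$ is the $r$th smallest of $b$ independent uniform variables. Therefore
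\begin{equation}\label{eq:J}
\E\big[(|J|-r)1_{\tau\ge2}\big]\lesssim\sqrt\delta\,b\,\E[\Psi(\tau)]\le r\sqrt\delta.
\end{equation}

Split $X$ into the columns $X_J$ indexed by $J$ and the remaining columns $X_0$, and let $M:=X_0X_0^*$. Let $\bar Q_0,\bar G_0$ be the restrictions of $\bar Q,\bar G$ to the remaining indices. On $\mathcal E$, all indices in $J$ are heavy, and $\lambda_i$ is within $\delta$ of the $i$th largest $w_j$. Furthermore,
\begin{equation}\label{eq:gap}
\lambda_r\ge\lambda_0:=\tau-\delta,\qquad \|M\|\le\tau-\sqrt\delta+\delta\le\lambda_0-\sqrt\delta/2.
\end{equation}

We next show that, on $\mathcal E$, the matrix $M$ acts on $S$ nearly as the scalar $pb$. Lemma \ref{lem:gram} gives
\[
S^*MS=pbI+O(\delta),\qquad
S^*M^2S=p\bar Q_0\bar G_0\bar Q_0^*+O(\delta L)=(pb)^2I+O(L^{3/2}),
\]
and hence
\begin{equation}\label{eq:near}
\|(M-pbI)S\|\lesssim L^{3/4}.
\end{equation}
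Let $z:=(pb+\tau)/2$, and let $\Pi$ and $\Pi_0$ be the spectral projections of $M$ and $X_0^*X_0$ onto $(z,\infty)$. The range of $\bar Q_0^*$ lies in the light coordinates, so \eqref{eq:DK} gives $\|\Pi_0\sqrt p\bar Q_0^*\|\lesssim(\delta/L)\sqrt L$. Since $X_0^*\Pi=\Pi_0X_0^*$, Lemma \ref{lem:gram} now yields
\begin{equation}\label{eq:top}
\|\Pi S\|\le z^{-1/2}\|\Pi_0X_0^*S\|\lesssim\delta/L.
\end{equation}
Put $H_\ell:=M^\ell S-(pb)^\ell S$. Splitting the spectrum of $M$ at $z$ gives
\[
\|H_\ell\|\le\ell z^{\ell-1}\|(M-pbI)S\|+\|M\|^\ell\|\Pi S\|.
\]
Consequently,
\begin{align}
\sum_{\ell\ge1}\frac{\|H_\ell\|}{\lambda_0^{\ell+1}}
&\le\frac{\|(M-pbI)S\|}{(\lambda_0-z)^2}+\frac{\|\Pi S\|}{\lambda_0-\|M\|}\nonumber\\
&\lesssim\frac{L^{-1/4}+\sqrt\delta}{L}=o(1/L).\qquad\text{(see \eqref{eq:gap}--\eqref{eq:top})}\label{eq:series}
\end{align}

Let $v_{i,J}$ be the restriction of $v_i$ to $J$. The equation $XX^*u_i=\lambda_iu_i$ reads $u_i=\sqrt{\lambda_i}(\lambda_iI-M)^{-1}X_Jv_{i,J}$. Expanding the inverse in powers of $M$, we obtain on $\mathcal E$ that
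\begin{equation}\label{eq:main}
S^*u_i=\frac{\sqrt{p\lambda_i}}{\lambda_i-pb}\,Q_Jv_{i,J}+e_i,
\end{equation}
where
\[
\|e_i\|\lesssim\frac{\|S^*X_J-\sqrt pQ_J\|_F}{\sqrt L}+\sqrt L\sum_{\ell\ge1}\frac{\|H_\ell^*X_J\|_F}{\lambda_0^{\ell+1}}.
\]
Condition on $Q$ and $X_0$. These determine $J$, $\lambda_0$, and all $H_\ell$, and they leave the distribution of the masks of $X_J$ unchanged. They also determine whether the bounds \eqref{eq:series}, $\tau\ge2$, and $\max_jw_j\le16L$ hold, all of which follow from $\mathcal E$. When these bounds hold, \eqref{eq:moment} and Minkowski's inequality show that the right side above has conditional $L^2$ norm $o(\sqrt{p|J|})$. By \eqref{eq:J}, $\E[\|e_i\|^21_{\mathcal E}]=o(p)$.

On $\mathcal E$, the first term on the right of \eqref{eq:main} has squared norm $O(p|J|)$. Since $|J|1_{|J|>r}\le(r+1)(|J|-r)$, the event $|J|>r$ contributes $o(p)$ to its mean square, again by \eqref{eq:J}.

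On $\mathcal E\cap\{|J|=r\}$, inequality \eqref{eq:DK} shows that each $v_i$ has norm $O(\sqrt\delta)$ outside $J$. The square matrix $[v_{1,J},\ldots,v_{r,J}]$ is thus nearly orthogonal, and
\[
\sum_{i\le r}\|Q_Jv_{i,J}\|^2=(1+o(1))\sum_{j\in J}w_j.
\]
The $\lambda_i$ and the $w_j$ with $j\in J$ are all asymptotic to $2\log b$ in probability. Hence the squared norms of the first terms in \eqref{eq:main}, summed over $i$ and divided by $rp$, tend to $(1-\beta)^{-2}$ in probability. This quantity is bounded on $\mathcal E\cap\{|J|=r\}$. Finally, the complement of $\mathcal E$ contributes $O(p)$ to the left side of \eqref{eq:overlap}. Together with \eqref{eq:omega}, this proves \eqref{eq:overlap}.

\medskip\noindent\textbf{Case 3: $b<p^{-1/40}$, so that $\beta=0$.}
Let $x_j'$ be $x_j$ restricted to the rows observed in no other column. Given $Q$, each of $\|x_j\|^2/w_j$, $\|x_j'\|^2/w_j$, and the entries of $S^*x_j/\sqrt{pw_j}$ is a sum of independent terms of size at most $\epsilon$, with total variance at most $\epsilon$. Note that $\epsilon L\to0$ and $(1-p)^{b-1}\to1$. By Bernstein's inequality, with probability $1-O(p^2)$ and for all $j$,
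\[
\|x_j\|^2,\ \|x_j'\|^2=(1+o(1))w_j,\qquad \|S^*x_j\|^2=(1+o(1))pw_j,\qquad w_j\le16L.
\]
We work on this event. The $x_j'$ have disjoint supports, so $X^*X\succeq W/2$ and
\begin{equation}\label{eq:crude}
r\omega^2\le\operatorname{tr}\big(S^*X(X^*X)^{-1}X^*S\big)\lesssim pb.
\end{equation}

The ratios $\|x_j\|^2/w_j$ depend only on the masks and the directions of the $q_j$, so they are independent of $(w_j)$. A chi-square variable falls in an interval of length $h$ with probability $O(\sqrt h)$. Also, by \eqref{eq:moment}, the off-diagonal part $\Delta$ of $X^*X$ satisfies $\E\|\Delta\|_F^2\lesssim pb^2$. Outside a further event of probability $O(b^2p^{1/12})$, the numbers $0,\|x_1\|^2,\ldots,\|x_b\|^2$ are therefore $p^{1/6}$-separated and $\|\Delta\|\le p^{1/3}$.

In that case, each $v_i$ is within $O(p^{1/6})$ of a signed coordinate vector, say the $j$th, and $\lambda_i=(1+o(1))\|x_j\|^2\gtrsim p^{1/6}$. Since $\|S^*X\|\lesssim\sqrt{pbL}$,
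\[
\|S^*u_i\|=\|S^*x_j\|/\sqrt{\lambda_i}+O\big(p^{1/12}\sqrt{pbL}\big)=(1+o(1))\sqrt p.
\]
By \eqref{eq:crude}, the two exceptional events contribute $O(p+b^3p^{1/12})=o(1)$ to \eqref{eq:overlap}. Theorem \ref{thm:block} follows.

\section{Proof of Theorem \ref{thm:lower}}

Every shortest geodesic from $\A$ to $\B$ rotates a system of principal vectors $a_i$ of $\A$ into the matching principal vectors $b_i$ of $\B$ \cite{Wong,BZA}. That is, $\A\#_t\B$ has the orthobasis
\begin{equation}\label{eq:geo}
\frac{\sin((1-t)\theta_i)}{\sin\theta_i}\,a_i+\frac{\sin(t\theta_i)}{\sin\theta_i}\,b_i,\qquad i\le r,
\end{equation}
with limits taken when $\theta_i=0$. The ratio $\sin(t\theta)/\sin\theta$ is nondecreasing on $(0,\pi/2]$, because $\theta\cot\theta$ decreases. Multiplying \eqref{eq:geo} by $S^*$ therefore gives
\begin{equation}\label{eq:merge}
\omega(\A\#_t\B)\le\cos(\pi t/2)\,\omega(\A)+\sin(\pi t/2)\,\omega(\B).
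\end{equation}
By Cauchy--Schwarz, $\omega(\A\#_t\B)^2\le\omega(\A)^2+\omega(\B)^2$. For any tree and weights, the squared overlap of the output is thus at most $\sum_k\omega(\SR_k)^2$. Theorem \ref{thm:block} then gives $K\ge c/p$.

For averaging schemes, define
\[
\Gamma_R(x):=\sum_{j=0}^R\frac{(\frac\pi2\log x)^j}{j!}\quad(x\ge1),\qquad\text{so that}\qquad \Gamma_R'(x)=\frac{\pi}{2x}\Gamma_{R-1}(x).
\]
We claim that the output $\A$ of a scheme of order at most $R$ with $K$ leaves satisfies
\begin{equation}\label{eq:gain}
\|\omega(\A)\|_{L^2}\le\Gamma_R(K)\,\|\omega(\SR_1)\|_{L^2}.
\end{equation}
This is clear for $K=1$. Otherwise, the children of the root have $K_1\ge K_2$ leaves, and one of them has order at most $R-1$. Apply \eqref{eq:merge}, Minkowski's inequality, and induction. The larger child has the larger coefficient in \eqref{eq:merge}, and $\Gamma_R-\Gamma_{R-1}$ is nonnegative and nondecreasing. The resulting bound is therefore largest when the smaller child is the one of order at most $R-1$. The factor in \eqref{eq:gain} is then at most
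\[
\Gamma_R(K_1)+\frac{\pi K_2}{2K}\Gamma_{R-1}(K_2)
\le\Gamma_R(K_1)+\int_{K_1}^K\frac{\pi}{2x}\Gamma_{R-1}(x)\,dx=\Gamma_R(K),
\]
as claimed.

If $\E[\omega(\A)]\ge\omega_0$, then \eqref{eq:overlap} and \eqref{eq:gain} give $\Gamma_R(K)\ge c_0/\sqrt p$, where $c_0:=(1-\beta)\omega_0/2\le1$. Write $x=\frac\pi2\log K$. For every $z\ge1$,
\[
c_0/\sqrt p\le\Gamma_R(K)\le z^Re^{x/z}.
\]
Let $z_0:=e^{-1}(c_0/\sqrt p)^{1/R}$. If $z_0\ge1$, the choice $z=z_0$ gives $x\ge Rz_0$. If $z_0<1$, the choice $z=1$ gives $x\ge L/3\ge Rz_0/3$. Since $z_0\ge(c_0/e)p^{-1/(2R)}$, both cases give \eqref{eq:lower}.

\section{Proof of Theorem \ref{thm:example}}

After changing the signs of coordinates, $\SU$ is spanned by $s=(1,\ldots,1)^*/\sqrt n$. Up to the signs of its columns, $Y_k$ is then a nonnegative matrix. By Perron--Frobenius, each connected component of its bipartite support graph has a simple leading singular value. Given the mask, these values are independent and have no atoms. Almost surely, $\SR_k$ is therefore uniquely defined and spanned by a nonnegative unit vector $y_k$.

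Call a random unit vector \emph{admissible} if it is nonnegative and its law is invariant under permutations of the coordinates. The $y_k$ are admissible. We work in the nonnegative orthant of the sphere, a setting also used in \cite{Schotz} to test bounds on sample barycenters. There, the angle between two vectors equals the distance between their spans, and \eqref{eq:geo} defines a nonnegative unit vector $u\#_ty$.

For nonnegative unit vectors $u,y$ at angle $\theta$, set
\[
\operatorname{Log}_u(y):=\frac{\theta}{\sin\theta}(y-u\cos\theta),\qquad D(u,y):=\langle s,\operatorname{Log}_u(y)\rangle.
\]
The vector $\operatorname{Log}_u(y)$ has norm $\theta$ and is the negative gradient of $\theta^2/2$ in $u$. Thus $D(u,y)>0$ means that moving $u$ toward $s$ decreases $\theta^2$. The next lemma is proved in Section \ref{sec:drift}.

\begin{lem}\label{lem:drift}
Let $y$ be admissible and $a=\E\langle s,y\rangle$. Then $\E y=as$ and $\E\operatorname{Log}_s(y)=0$. If $u$ is a nonnegative unit vector at angle $\phi$ from $s$, there are vectors $f,f'$ depending only on $u$, with $\|f\|\le1$ and $\|f'\|\le\pi/2$, such that
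\begin{equation}\label{eq:drift}
D(u,y)\ge\sin\phi\,\big(a\sin\phi-\langle f,\operatorname{Log}_s(y)\rangle+\langle f',y-as\rangle\big).
\end{equation}
If $u$ is random and independent of $y$, with $\bar m=\E\langle s,u\rangle$, then for $t\in[0,1/2]$,
\begin{equation}\label{eq:step}
\E\langle s,u\#_ty\rangle\ge(1-3t^2)\big(\bar m+ta(1-\bar m)\big).
\end{equation}
\end{lem}

Below, $a=\E\langle s,y_1\rangle>0$.

\medskip\noindent\textbf{No bias.}
Suppose that the unit vector $u$ spans a Fr\'echet expectation, and let $|u|$ be its entrywise absolute value. Since $|\langle u,y_1\rangle|\le\langle|u|,y_1\rangle$, the vector $|u|$ also spans one, and equality holds almost surely. If $|u|\ne s$, then $\E D(|u|,y_1)>0$ by \eqref{eq:drift}, which contradicts minimality. So $|u|=s$. With positive probability nothing is erased and $y_1=s$, and equality then forces $u=\pm s$.

\medskip\noindent\textbf{Reduction to the sphere.}
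From now on, assume \eqref{eq:regime}, $\beta<1$, and $p\ge n^{-1/3}$. Theorem \ref{thm:block} gives
\begin{equation}\label{eq:a}
a=(1+o(1))\frac{\sqrt p}{1-\beta}\ge\frac{\sqrt p}{2},\qquad \E\langle s,y_1\rangle^2\lesssim p.
\end{equation}
The support of $y_k$ contains all observed rows of some column. It thus has size at least $pn/2$, except with probability $O(be^{-pn/8})$. Given their sizes, the supports are independent uniformly random sets. Hence
\[
\Pr[\langle y_1,y_2\rangle=0]\lesssim be^{-pn/8}+e^{-p^2n/4}\lesssim e^{-1/(4p)}.
\]
In every remaining claim, $\log K=o(1/p)$. With probability tending to one, no two of $y_1,\ldots,y_K$ are then orthogonal. On this event, each intermediate average is a positive combination of its inputs, all geodesics used are unique, and the Grassmannian and spherical recursions agree. We analyze the spherical ones. The resulting loss of $o(1)$ in expected overlap is absorbed by halving $\eta$.

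\medskip\noindent\textbf{Trajectory.}
Let $u_k=u_{k-1}\#_{1/k}y_k$ with $u_1=y_1$, and write $m_k=\langle s,u_k\rangle$, $\gamma_k=\langle s,y_k\rangle$, and $\chi_k=\cos\theta_k=\langle u_{k-1},y_k\rangle$. By \eqref{eq:geo},
\begin{equation}\label{eq:rec}
m_k=m_{k-1}\cos(\theta_k/k)+\frac{\sin(\theta_k/k)}{\sin\theta_k}(\gamma_k-m_{k-1}\chi_k).
\end{equation}
Given the past, $\gamma_k-m_{k-1}\chi_k$ has mean $a(1-m_{k-1}^2)$. The entrywise nonnegative matrix $\E[y_ky_k^*]$ has the positive eigenvector $s$, so its norm is $\E\gamma_k^2$. Thus $\E\chi_k^2\le\E\gamma_k^2\lesssim p$. Since $\frac\pi2(1-\cos\theta)\le\theta/\sin\theta\le\frac\pi2$ on $(0,\pi/2]$, the fraction in \eqref{eq:rec} equals $\frac{\pi}{2k}+O(\chi_k/k+k^{-3})$. Also, $\E m_k\lesssim\sqrt p(1+\log k)$ by \eqref{eq:gain}. It follows that
\[
m_k-m_{k-1}=\frac{\pi a}{2k}(1-m_{k-1}^2)+\zeta_k+\zeta_k',
\]
where the $\zeta_k$ are martingale differences, and
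\[
\E\zeta_k^2\lesssim\frac p{k^2},\qquad \E|\zeta_k'|\lesssim\frac pk+\frac{\sqrt p(1+\log k)}{k^2}.
\]
We have $p\log K\to0$ and $\E m_1\to0$. By Doob's inequality,
\[
\max_{k\le K}\Big|m_k-\sum_{j=2}^k\frac{\pi a}{2j}(1-m_{j-1}^2)\Big|\to0\quad\text{in probability}.
\]
The deterministic sequence $\tanh\big(\sum_{j=2}^k\frac{\pi a}{2j}\big)$ satisfies the same relation with error $O(a^2)$. By \eqref{eq:a}, its argument at $k=K$ tends to $\pi\rho/(2(1-\beta))$. The discrete Gronwall inequality gives \eqref{eq:tanh}.

\medskip\noindent\textbf{Part (a).}
Let the unit vector $u$ span a sample Fr\'echet mean. As before, so does $|u|$, and $|\langle u,y_k\rangle|=\langle|u|,y_k\rangle$ for every $k$. Angles between vectors dominate angles between lines, so $|u|$ also minimizes the sum of squared spherical distances to the $y_k$. Hence $\sum_k\operatorname{Log}_{|u|}(y_k)=0$, which makes $|u|$ a positive combination of all the $y_k$. Thus $u$ has a constant nonzero sign on the support of each $y_k$ and vanishes outside their union. When these supports meet pairwise, $u=\pm|u|$.

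Let $\phi$ be the angle between $|u|$ and $s$. Averaging \eqref{eq:drift} over the sample gives
\[
a\sin\phi\le\Big\|\frac1K\sum_k\operatorname{Log}_s(y_k)\Big\|+\frac\pi2\Big\|\frac1K\sum_k(y_k-as)\Big\|.
\]
Both sums have independent centered terms, so $\E\sin\phi\le\pi/(a\sqrt K)$. Part (a) follows from \eqref{eq:a}.

\medskip\noindent\textbf{Part (b).}
With a constant step $t$, iterating \eqref{eq:step} gives $1-\E m_K\le(1-ta)^{K-1}+3t/a$. Take $t=\eta\sqrt p/12$ and use \eqref{eq:a}.

\medskip\noindent\textbf{Part (c).}
Fix an integer $k_0\ge6/\eta$ and let $k\ge(k_0+1)^2$. The running average of $k$ independent copies of an admissible vector is admissible. If the inputs have expected overlap $\alpha$, then induction on \eqref{eq:step} from time $k_0$ shows that the output has expected overlap at least
\begin{equation}\label{eq:level}
\prod_{j=k_0+1}^k\Big(1-\frac3{j^2}\Big)\cdot\Big(1-\prod_{j=k_0+1}^k\Big(1-\frac\alpha j\Big)\Big)
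\ge\Big(1-\frac\eta2\Big)\big(1-k^{-\alpha/2}\big).
\end{equation}
Nest this construction $R$ times, each level taking running averages of $k$ outputs of the level below. The result is an averaging scheme of order $R$ with $K=k^R$.

Choose $k=\lceil\exp(8C'p^{-1/(2R)})\rceil$, where $C'=C'(\eta)\ge1$ is large enough that $e^{-C'}\le\eta/2$ and $e^{8C'}\ge(k_0+1)^2$. Let $\alpha_j$ be the expected overlap at level $j$, with $\alpha_0=a$. By \eqref{eq:level}, $\alpha_j\ge\min(\alpha_{j-1}\log k/8,\,1/4)$. Therefore
\[
\alpha_{R-1}\log k\ge\min\Big(8a\Big(\frac{\log k}8\Big)^R,\ \frac{\log k}4\Big)\ge2C'.\qquad\text{(see \eqref{eq:a})}
\]
A final use of \eqref{eq:level} gives $\alpha_R\ge1-\eta$. Since $\log K=R\log k$, the proof of Theorem \ref{thm:example} is complete.

\section{Proof of Lemma \ref{lem:gram}}\label{sec:gram}

We first control the coefficients. Since $\E e^{w_j/4}=2^{r/2}$ and $b\lesssim L/p$, we have $\max_jw_j\le16L$ with probability $1-O(p^2)$. For a fixed polynomial $g$, expanding the tenth moment gives
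\[
\E\Big|p\sum_j\big(g(q_j)-\E g(q_j)\big)\Big|^{10}\lesssim(p^2b)^5\lesssim(pL)^5.
\]
The quantity inside the absolute value is thus at most $p^{1/4}$ in size, with probability $1-O(p^2)$. Applying this to the entries of $q_jq_j^*$ and to $w_j^9$ gives
\begin{equation}\label{eq:Q}
\|pQQ^*-pbI\|\lesssim p^{1/4},\qquad p\|Q-\bar Q\|_F^2\le L^{-4}\,p\sum_jw_j^9\lesssim L^{-3}.
\end{equation}

Next consider $Z:=[X,\sqrt LS]$. Its rows $z_i^*$ are independent given $Q$, and
\begin{equation}\label{eq:mean}
\E[Z^*Z\mid Q]=\begin{bmatrix}pQ^*Q+(1-p)W&\sqrt{pL}\,Q^*\\ \sqrt{pL}\,Q&LI\end{bmatrix}.
\end{equation}
This matrix has norm $O(L)$ on the events above. With $N_i:=\sum_j\xi_{ij}w_j$, we have
\[
\|z_i\|^2\le\epsilon(1+N_i),\qquad \E e^{N_i/4}\le\exp(2^{r/2}pb)\le n^{O(1)}.
\]
For a large constant $C$, it follows that $\E[(1+N_i)1_{N_i>C\log n}]\le n^{-4}$. Replace $z_i$ by zero whenever $N_i>C\log n$. Except with probability $n^{-3}$, this changes no row. By Markov's inequality, except with probability $n^{-2}\le p^2$, it changes \eqref{eq:mean} by at most $1/n$ in norm.

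We apply the matrix Bernstein inequality \cite{Tropp}. If $A_i$ are independent centered symmetric $d\times d$ matrices with $\|A_i\|\le B$ and $\|\sum_i\E A_i^2\|\le\sigma^2$, then with probability at least $1-p^2$,
\[
\Big\|\sum_iA_i\Big\|\lesssim\sigma\sqrt{\log(2d/p^2)}+B\log(2d/p^2).
\]
Conditionally on $Q$, take for $A_i$ the truncated matrices $z_iz_i^*$ minus their means. We may take $B\asymp\epsilon\log n$ and, by \eqref{eq:mean}, $\sigma^2\asymp BL$. Since $d=b+r$, we have $\log(2d/p^2)\lesssim L$. With probability $1-O(p^2)$, therefore,
\[
\big\|Z^*Z-\E[Z^*Z\mid Q]\big\|\lesssim L\sqrt{\epsilon\log n}+L\epsilon\log n+1/n=o(1).\qquad\text{(see \eqref{eq:regime})}
\]
Reading off the blocks, and using $p\|W\|=o(1)$, gives
\[
\|X^*X-pQ^*Q-W\|=o(1),\qquad \|S^*X-\sqrt pQ\|=o(L^{-1/2}).
\]
By \eqref{eq:Q}, replacing $Q$ by $\bar Q$ changes $\sqrt pQ$ by $O(L^{-3/2})$, and it changes $pQ^*Q$ and $pQQ^*$ by $O(1/L)$. All three bounds of the lemma follow.

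\section{Proof of Lemma \ref{lem:drift}}\label{sec:drift}

Both $\E y$ and $\E\operatorname{Log}_s(y)$ are invariant under permutations, so they are multiples of $s$. The first is therefore $as$. The second is orthogonal to $s$ and so vanishes.

If $u=s$, both sides of \eqref{eq:drift} are zero. Otherwise, let $u(\psi)$, $0\le\psi\le\phi$, be the unit-speed arc from $s$ to $u$. It stays in the orthant, so its angle $\theta(\psi)$ with $y$ is at most $\pi/2$. The function $h:=\theta^2/2$ is smooth, and $(\cos\theta)''=-\cos\theta$. Hence
\[
h''=(\theta')^2+\big(1-(\theta')^2\big)\theta\cot\theta\ge\theta\cot\theta\ge\cos\theta=\langle u(\psi),y\rangle,
\]
where the inequality extends by continuity to $\theta=0$. Since $u'(\phi)=(u\cos\phi-s)/\sin\phi$, we also have
\[
h'(0)=-\langle u'(0),\operatorname{Log}_s(y)\rangle,\qquad h'(\phi)=D(u,y)/\sin\phi.
\]
Take $f=u'(0)$ and $f'=\int_0^\phi u(\psi)\,d\psi$, and note that $\langle f',s\rangle=\sin\phi$. Integrating the bound on $h''$ gives \eqref{eq:drift}.

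For \eqref{eq:step}, let $m=\langle s,u\rangle$, $\gamma=\langle s,y\rangle$, and let $\theta$ be the angle between $u$ and $y$. On $(0,\pi/2]$ we have $\cos(t\theta)\ge1-2t^2$ and $0\le(t\theta-\sin(t\theta))/\sin\theta\le t^3$. Thus
\begin{align*}
\langle s,u\#_ty\rangle&=m\cos(t\theta)+\frac{\sin(t\theta)}{\sin\theta}(\gamma-m\cos\theta)\qquad\text{(see \eqref{eq:geo})}\\
&\ge(1-2t^2)m+tD(u,y)-t^3\gamma.
\end{align*}
By \eqref{eq:drift}, $\E[D(u,y)\mid u]\ge a(1-m^2)\ge a(1-m)$. Taking expectations,
\[
\E\langle s,u\#_ty\rangle\ge(1-2t^2)\bar m+ta(1-\bar m)-t^3a.
\]
This exceeds the right side of \eqref{eq:step} by $t^2\bar m+t^3a(2-3\bar m)\ge2t^3a(1-\bar m)\ge0$, which proves the lemma.

\end{document}
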